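# Disproving the Exponential Bound for Subequilateral Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polytope in a normed space is subequilateral if each of its edges is as long as its diameter. Up to the choice of norm, these are the edge-antipodal polytopes of Talata. Swanepoel proved that such a polytope in dimension $d$ has at most $(d/2+1)^d$ vertices, and conjectured a bound $c^d$ with an absolute constant $c$. In this paper, we disprove the conjecture and determine the growth rate. We first lower the upper bound to $(C\sqrt d)^d$. We then combine nearly orthogonal labels with samples from low-dimensional paraboloids to construct examples with at least $(\sqrt d/(300\ln d))^d$ vertices for all large $d$. The largest number of vertices is therefore $d^{(1/2+o(1))d}$. The examples are simplicial and their norms are strictly convex.

## 1 Introduction

Distances between high-dimensional data points tend to be nearly equal [1]. Peng, Gui and Wu [2] study this distance concentration for several distances, including the cosine distance. They pair it with the manifold effect, in which data have a much smaller intrinsic dimension than their number of features. The pairing suggests an extremal question: how many points can have concentrated distances when the intrinsic dimension is $d$?

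If all distances must be equal, the answer is classical. An equilateral set in a $d$-dimensional normed space has at most $2^d$ points, and the cube with the Chebyshev distance attains this bound [3], [4].

The question is harder when equality is required only between neighbors on the convex hull. A polytope is *subequilateral* if every edge has length equal to the diameter. Lawlor and Morgan used this condition to construct energy-minimizing cones [5]. Its norm-free form is Talata's notion of an *edge-antipodal* polytope, in which the two ends of each edge lie on distinct parallel supporting hyperplanes [6]. We write $v(d)$ for the largest number of vertices of a subequilateral polytope in a $d$-dimensional normed space.

The difficulty is that non-adjacent vertices are subject to no direct condition. As an example, take the bipyramid with vertices $e_1,\dots,e_d$, $0$ and $\frac2d(1,\dots,1)$. The segment between its two apexes passes through the interior, so it is not an edge. Building on such a bipyramid, Talata found edge-antipodal polytopes whose diameter exceeds the smallest distance between vertices by a factor of order $d$ (see [7], [9]).

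Even the finiteness of $v(d)$ was first a conjecture. Csikós proved it for $d=3$ [7], and Bezdek, Bisztriczky and Böröczky showed that $v(3)=8$ [8]. Pór proved finiteness in every dimension (see [9]). Swanepoel [9] bounded the ratio of the largest to the smallest distance by $d/2$. Together with the cube, his result gives

$$2^d\le v(d)\le (d/2+1)^d\qquad(d\ge2).\tag{1}$$

To our knowledge, these are the best previous bounds for general $d$. Swanepoel conjectured that $v(d)\le c^d$ for an absolute constant $c$ (see [9] and [10, Conjecture 8]).

In this paper, we settle the conjecture by a construction whose ingredients loosely resemble the two effects of [2]. Cosine concentration makes a set of base points pairwise antipodal. Low-dimensional curved manifolds then make room for superexponentially many further vertices, no two of which are adjacent. The contributions are the following:

- We prove that $v(d)\le(C\sqrt d)^d$, which halves the leading exponent in Eq. (1).
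- We prove that $v(d)\ge(\sqrt d/(300\ln d))^d$ for all large $d$. The conjecture is thus false, even for simplicial polytopes and strictly convex norms.
- We conclude that $\ln v(d)=\frac12d\ln d+O(d\ln\ln d)$.

Section 2 collects the tools. Section 3 proves the upper bound and two concentration estimates. Section 4 gives the construction, and Section 5 concludes.

## 2 Background Mathematics

We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a finite set. The polar of a convex body $K$ is $K^\circ$.

**Antipodal Pairs:** Two points $x,y$ of a finite set $S$ are *antipodal* if some affine function that is not constant on $S$ has its maximum over $S$ at $x$ and its minimum at $y$. They are *strictly antipodal* if the function can be chosen so that these extremes are attained nowhere else in $S$. A polytope is edge-antipodal if the ends of every edge are antipodal in its vertex set.

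**Edge Cone Lemma** [11, Lemma 3.6]**:** If $v$ is a vertex of a polytope $P$ and $x\in P$, then $x-v$ is a nonnegative combination of the vectors $w-v$, where $w$ ranges over the neighbors of $v$.

**Milman's Ellipsoid Theorem** [12], [13, Chapter 7]**:** There is an absolute constant $\beta$ such that every origin-symmetric convex body in $\mathbb R^d$ has an invertible linear image $K$ for which $K$ and $K^\circ$ can each be covered by at most $\beta^d$ Euclidean unit balls.

The next lemma is standard; its first assertion is used in [9].

**Lemma 1:** A $d$-dimensional polytope $P\subset\mathbb R^d$ is edge-antipodal if and only if it is subequilateral for some norm. If the ends of every edge are strictly antipodal, the norm can be chosen strictly convex.

***Proof:*** Let $P$ be subequilateral with diameter $1$, and let $xy$ be an edge. Choose a linear functional $f$ of dual norm $1$ with $f(x-y)=1$. For $p\in P$ we have $f(p-y)\le1$ and $f(x-p)\le1$, so

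$$f(y)\le f(p)\le f(x).\tag{2}$$

Thus $x$ and $y$ are antipodal.

Conversely, let $P$ be edge-antipodal and put $K=P-P$. For each edge $xy$, some nonzero linear functional $f$ attains its maximum over $K$ at $a=x-y$. Hence $a\in\partial K$, and $P$ is subequilateral for the norm with unit ball $K$.

In the strict case, $f$ can be chosen so that $a$ is its only maximizer on $K$. Regard $f$ as a vector. For large $R$, every vertex $b$ of $K$ satisfies

$$|b-a+Rf|^2=|b-a|^2+2R\langle f,b-a\rangle+R^2|f|^2\le R^2|f|^2.$$

So some Euclidean ball contains $K$ and has $a$ on its boundary. Intersect these balls, one for each edge, with their reflections in the origin. The result is a symmetric strictly convex body that contains $P-P$ and has every edge vector on its boundary. We take it as the unit ball. ∎

## 3 Distance Concentration

This section first bounds the number of vertices when all edge lengths equal the diameter. It then proves two estimates for the construction. As in [2], these come from writing a distance as a sum over independent coordinates. Our point sets grow with the dimension, so we use exponential tail bounds together with Gilbert's greedy selection [14].

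### 3.1 Arbitrary Norm

**Theorem 1:** There is an absolute constant $C$ such that $v(d)\le(C\sqrt d)^d$ for every $d\ge2$.

Part I of the proof adapts Swanepoel's estimate of the distance between two vertices [9]. Part II moves each vertex along an outer normal, a device from the approximation theorems of Dudley [15] and of Bronshtein and Ivanov [16]. See [17] for related estimates that are uniform in the dimension.

***Proof:*** Let $P$ be subequilateral with vertex set $V$ and diameter $1$. After a translation, $0\in P$, so $P$ lies in the unit ball $K$. After a linear change of coordinates, $K$ satisfies the conclusion of Milman's theorem.

*Part I:* Fix $v\in V$. We show that

$$\|x-v\|\ge\frac1d\qquad\text{for all }x\in\operatorname{conv}(V\setminus\{v\}).\tag{3}$$

For $x\in P$, let $A(x)$ be the set of nonnegative vectors $(a_w)$, indexed by the neighbors of $v$, such that

$$x-v=\sum_w a_w(w-v).\tag{4}$$

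This set is nonempty by the Edge Cone Lemma. By Eq. (2), each neighbor $w$ has a functional $f_w$ of dual norm $1$ with $f_w(w-v)=1$ and $f_w(p-v)\ge0$ on $P$. Applying it to Eq. (4) gives

$$a_w\le f_w(x-v)\le\|x-v\|.\tag{5}$$

In particular, $A(x)$ is a polytope.

If $x$ is a vertex other than $v$, then $\sum_wa_w\ge1$ on $A(x)$. Otherwise Eq. (4) would express $x$ as a convex combination of vertices with positive weight on $v$. By averaging, every $x\in\operatorname{conv}(V\setminus\{v\})$ has some $a\in A(x)$ with $\sum_wa_w\ge1$.

The maximum of $\sum_wa_w$ over $A(x)$ is attained at an extreme point. Since Eq. (4) consists of $d$ linear equations, that point has at most $d$ nonzero entries. One of them is at least $1/d$, and Eq. (5) gives Eq. (3).

*Part II:* By Eq. (3) and the separation theorem, each vertex $v$ has a vector $\varphi_v\in K^\circ$ with $\langle\varphi_v,v-u\rangle\ge1/d$ for all other vertices $u$. Using $|a+b|^2\ge4\langle a,b\rangle$, we obtain for $u\ne v$

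$$|(v+\varphi_v)-(u+\varphi_u)|^2\ge4\langle v-u,\varphi_v-\varphi_u\rangle\ge\frac8d.\tag{6}$$

The Euclidean balls of radius $\sqrt{2/d}\le1$ around the points $v+\varphi_v$ therefore have disjoint interiors. Their centers lie in $K+K^\circ$, which is covered by at most $\beta^{2d}$ balls of radius $2$. Comparing volumes gives

$$|V|\,(2/d)^{d/2}\le3^d\beta^{2d}.$$

The theorem follows with $C=3\beta^2$. ∎

### 3.2 Euclidean Distance

**Lemma 2:** For positive integers $M$ and $n$, there is a set $Z\subset\{2,4,\dots,2M\}^n$ such that

$$|Z|\ge(M/5)^n,\qquad |z-z'|^2>4n\quad\text{for distinct }z,z'\in Z.\tag{7}$$

***Proof:*** The number of $x\in\mathbb Z^n$ with $|x|^2\le n$ is at most

$$\sum_{x\in\mathbb Z^n}e^{\,n-|x|^2}=\Big(e\sum_{j\in\mathbb Z}e^{-j^2}\Big)^n\le\Big(e+\frac2{1-e^{-3}}\Big)^n<5^n.$$

So fewer than $5^n$ of the $M^n$ grid points lie within squared distance $4n$ of a given grid point. A maximal separated set therefore satisfies Eq. (7). ∎

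### 3.3 Cosine Distance

**Definition:** The *label* of a word $a\in\mathbb Z_q^t$ is its one-hot encoding $\ell(a)\in\{0,1\}^{t\times q}$, which has a $1$ in position $(j,a_j)$ for each $j$ and zeros elsewhere. Let $\mathbf 1$ denote an all-ones array of the appropriate size.

The cosine between two labels is $\langle\ell(a),\ell(a')\rangle/t$, the fraction of positions in which the words agree. For independent uniform words it concentrates at $1/q$. We also use the fact that the $q$ shifts of any word have the same average label:

$$\frac1q\sum_{c\in\mathbb Z_q}\ell(a+c\mathbf 1)=\frac1q\mathbf 1.\tag{8}$$

**Lemma 3:** Suppose that $Nq\,2^tq^{-t/2}<1$. Then there are words $a_1,\dots,a_N\in\mathbb Z_q^t$ such that

$$0\le\frac1t\big\langle\ell(a_p+c\mathbf 1),\ \ell(a_{p'}+c'\mathbf 1)\big\rangle<\frac12\qquad\text{whenever }(p,c)\ne(p',c').\tag{9}$$

***Proof:*** Distinct shifts of one word agree nowhere. Suppose that $a_1,\dots,a_{p-1}$ have been chosen, and draw $a_p$ uniformly. For $p'<p$, the number of agreements between $a_p+c\mathbf 1$ and $a_{p'}+c'\mathbf 1$ depends on the shifts only through $c-c'$. It is binomial with parameters $t$ and $1/q$. It reaches $t/2$ with probability at most

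$$\binom t{\lceil t/2\rceil}q^{-\lceil t/2\rceil}\le2^tq^{-t/2}.$$

There are fewer than $Nq$ pairs $(p',c-c')$, so a suitable $a_p$ exists. ∎

## 4 Manifold Effect

We place the base points on low-dimensional paraboloids and attach the labels of Lemma 3 as additional features. By Eq. (8), the labels become constant after averaging, so the averages still lie on a curved manifold. We put new points, called peaks, slightly below this manifold. Its curvature forces the segment between any two peaks through the convex hull of the base points.

The peaks generalize the two apexes in Talata's example. Lifting to a paraboloid is a standard tool [18]. Points that a polytope hides from one another also appear as the hiding sets of Kaibel and Weltge [19]. The use of random words to obtain strictly antipodal sets goes back to Erdős and Füredi [20].

### 4.1 Theoretical Analysis

**Definition:** Let $M\ge6$ and $s,k\ge1$ be integers, and put

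$$L=2M+1,\qquad q=4L^2,\qquad t=s+7,\qquad N=kL^s.$$

We call $(M,s,k,d)$ *admissible* if

$$k\le L^4\qquad\text{and}\qquad tq+k(s+1)+1\le d<N(q-1).\tag{10}$$

**Theorem 2:** If $(M,s,k,d)$ is admissible, there is a simplicial $d$-dimensional polytope with more than $(M/5)^{sk}$ vertices that is subequilateral for a strictly convex norm on $\mathbb R^d$.

***Proof:*** We define the points (*Part I*), find the antipodal pairs (*Part II*), show that no two peaks are adjacent (*Part III*), and perturb (*Part IV*).

*Part I:* Let $Y=\{1,\dots,L\}^s$. Since

$$Nq\,2^tq^{-t/2}=\frac{4k}{L^5}\le\frac4L<1,$$

Lemma 3 gives words $a_{i,y}$ indexed by $i\in\{1,\dots,k\}$ and $y\in Y$. We use coordinates

$$(\lambda,\mu,\xi,h)\in\mathbb R^{t\times q}\times\mathbb R^k\times(\mathbb R^s)^k\times\mathbb R,$$

and call $h$ the height. For $c\in\mathbb Z_q$, define the *base point*

$$w(i,y,c)=\big(\ell(a_{i,y}+c\mathbf 1),\ e_i,\ e_i\otimes y,\ |y|^2\big).\tag{11}$$

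Here $e_i\otimes y$ has $y$ in its $i$-th block and zero in the others. The $Nq$ base points are distinct by Eq. (9). Their affine hull has dimension at most $d$ by Eq. (10).

If that dimension is smaller than $d$, we append coordinates. Consider the functions on the base points whose sum over $c$ vanishes for each $(i,y)$. They form a space of dimension $N(q-1)>d$. The restrictions of affine functions form a space of dimension at most $d$. So some function of the first kind is not affine, and appending it as a coordinate raises the affine dimension by one. We repeat this until the convex hull $Q$ of the base points has dimension exactly $d$.

For $x=(x_1,\dots,x_k)\in Y^k$, Eq. (8) gives

$$m(x):=\frac1{kq}\sum_{i=1}^k\sum_{c\in\mathbb Z_q}w(i,x_i,c)=\Big(\frac1q\mathbf 1,\ \frac1k\mathbf 1,\ \frac xk,\ \frac{|x|^2}k\Big)\in Q.\tag{12}$$

The appended coordinates of $m(x)$ are zero and are not displayed.

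Let $Z\subset Y^k$ be the set from Lemma 2 with $n=sk$. Since $M\ge6$, it has at least two elements. For $z\in Z$, define the *peak* $u(z)$ by lowering the height of $m(z)$ by $s$. Let $S$ consist of all base points and all peaks.

*Part II:* We show that each base point $w$ is strictly antipodal to every other point of $S$. Let $\ell_w$ be its label, and put $f_w=\langle\ell_w,\lambda\rangle/t$. By Eqs. (9) and (12), for every other base point $w'$ and every $z\in Z$,

$$f_w(w)=1,\qquad0\le f_w(w')<\frac12,\qquad f_w(u(z))=\frac1q.\tag{13}$$

$i$) Let $w'$ be another base point. The function $f_w-f_{w'}$ is larger than $1/2$ at $w$ and smaller than $-1/2$ at $w'$. It lies strictly between $-1/2$ and $1/2$ at the remaining base points, and it vanishes at the peaks. So $w$ and $w'$ are strictly antipodal.

$ii$) Let $z=(z_1,\dots,z_k)\in Z$, and define the affine function

$$g_z=h-2\sum_{i=1}^k\langle z_i,\xi_i\rangle+\sum_{i=1}^k|z_i|^2\mu_i+s.$$

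Substituting Eqs. (11) and (12) gives

$$g_z(w(i,y,c))=|y-z_i|^2+s\in[s,\ s+sL^2],\qquad g_z(u(z'))=\frac{|z-z'|^2}k\in[0,\ sL^2].\tag{14}$$

Put $F=f_w+g_z/(2sL^2)$ and note that $1/(2L^2)=2/q$. Eqs. (13) and (14) give

$$\begin{aligned}
F(u(z))&=\tfrac1q,\\
\tfrac1q<F(u(z'))&\le\tfrac12+\tfrac1q&&\text{for }z'\ne z,\\
\tfrac2q\le F(w')&<1+\tfrac2q&&\text{for base points }w'\ne w,\\
F(w)&\ge1+\tfrac2q.
\end{aligned}\tag{15}$$

Thus $F$ has its only minimum over $S$ at $u(z)$ and its only maximum at $w$.

*Part III:* Let $z,z'\in Z$ be distinct, and let $b$ be the midpoint of $u(z)$ and $u(z')$. We show that $b$ lies in the relative interior of $Q$.

The entries of $z$ and $z'$ are even, so $x=(z+z')/2$ has integer entries in $[2,L-1]$. Consider the two points

$$m^-=m(x),\qquad m^+=\tfrac12\big(m(z)+m(z')\big)$$

of $Q$. They agree with $b$ in every coordinate except the height. By Eq. (7),

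$$h(m^+)-h(b)=s,\qquad h(m^+)-h(m^-)=\frac{|z-z'|^2}{4k}>s.\tag{16}$$

Hence $b$ lies strictly between $m^-$ and $m^+$.

Each $x_i$ is interior to $\operatorname{conv}Y=[1,L]^s$. So there is a probability vector $\pi_i$ on $Y$ with positive entries and mean $x_i$. The point

$$m^\circ=\frac1{kq}\sum_{i=1}^k\sum_{y\in Y}\sum_{c\in\mathbb Z_q}\pi_i(y)\,w(i,y,c)$$

gives positive weight to every base point, so it lies in the relative interior of $Q$. It also agrees with $b$ in every coordinate except possibly the height. Either $b=m^\circ$, or $b$ lies strictly between $m^\circ$ and one of $m^-,m^+$. In both cases, $b$ is in the relative interior of $Q$.

Eq. (16) also shows that the height axis is parallel to the affine hull of $Q$. All peaks therefore lie in that affine hull, which we identify with $\mathbb R^d$.

*Part IV:* The conclusions of Parts II and III survive every sufficiently small perturbation of $S$ in $\mathbb R^d$. Those of Part II are finitely many strict inequalities. Those of Part III state that finitely many midpoints are interior to the convex hull of the base points.

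We may thus assume that no $d+1$ points of $S$ lie on a hyperplane. Then $P=\operatorname{conv}S$ is a simplicial $d$-dimensional polytope. By Part II, every point of $S$ is the unique extremum of an affine function, so it is a vertex of $P$. By Part III, no edge joins two peaks. Every edge therefore contains a base point, and its ends are strictly antipodal by Part II.

Lemma 1 supplies the strictly convex norm. The number of vertices is $Nq+|Z|>(M/5)^{sk}$. ∎

It remains to choose the parameters.

**Theorem 3:** For all sufficiently large $d$,

$$\Big(\frac{\sqrt d}{300\ln d}\Big)^d\le v(d)\le(C\sqrt d)^d.\tag{17}$$

The lower bound holds already for simplicial $d$-dimensional polytopes and strictly convex norms. Both bounds also hold for the largest number of vertices of an edge-antipodal $d$-dimensional polytope.

***Proof:*** The upper bound is Theorem 1. For the lower bound, take

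$$s=\lceil\ln d\rceil,\qquad M=\Big\lfloor\frac{\sqrt d}{12s}\Big\rfloor,\qquad k=\Big\lfloor\frac{d(s-1)}{s(s+1)}\Big\rfloor.$$

For large $d$ we have $M\ge6$, $s\ge7$, $k\ge1$ and $L\le3M\le\sqrt d/(4s)$. Therefore

$$tq+k(s+1)+1\le\frac{d(s+7)}{4s^2}+d-\frac ds+1\le d-\frac d{2s}+1\le d.$$

Also $k\le d<L^4\le N(q-1)$ for large $d$, so the parameters are admissible. Next, since $s^2\le d$,

$$sk\ge d\,\frac{s-1}{s+1}-s\ge d-\frac{3d}s.$$

Using $0<\ln(M/5)\le s/2$, Theorem 2 gives

$$v(d)\ge(M/5)^{d-3d/s}\ge\Big(\frac M{5e^{3/2}}\Big)^d.$$

Since $M\sim\sqrt d/(12\ln d)$ and $60e^{3/2}<270$, the lower bound in Eq. (17) follows. The statement on edge-antipodal polytopes follows from Lemma 1. ∎

Eq. (17) shows that $v(d)^{1/d}\to\infty$. No bound of the form $c^d$ holds, and Swanepoel's conjecture is false.

### 4.2 Numerical Examples

Theorem 2 gives explicit dimensions in which a fixed exponential bound fails. Both rows below satisfy Eq. (10). The parameters have not been optimized.

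| $M$ | $s$ | $k$ | dimension $d$ | number of vertices exceeds |
|---|---|---|---|---|
| $20$ | $3$ | $34{,}000$ | $203{,}241$ | $2^{204{,}000}>2^d$ |
| $500$ | $3$ | $21{,}000{,}000$ | $124{,}080{,}041$ | $10^{126{,}000{,}000}>10^d$ |

If $P$ is subequilateral with diameter $1$, then $P\times[0,1]$ is subequilateral for the norm $(x,r)\mapsto\max(\|x\|,|r|)$. Thus $v(d+1)\ge2v(d)$, and the first row shows that $v(d)>2^d$ for every $d\ge203{,}241$.

## 5 Conclusion

The largest subequilateral polytope in dimension $d$, and equally the largest edge-antipodal one, has $d^{(1/2+o(1))d}$ vertices. Equal distances among all pairs of $n$ points require intrinsic dimension at least $\log_2n$. If only the edges of the convex hull must attain the diameter, the least dimension that allows $n$ or more vertices is $(2+o(1))\ln n/\ln\ln n$.

Two questions remain open. The bounds on $v(d)^{1/d}$ in Eq. (17) differ by a factor of order $\ln d$, which in our construction comes from the coordinates spent on labels and block indicators. We also do not know the least dimension in which $v(d)>2^d$.

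## References

[1] K. Beyer, J. Goldstein, R. Ramakrishnan, U. Shaft. When is "nearest neighbor" meaningful? *Proc. ICDT* (1999), 217–235.

[2] D. Peng, Z. Gui, H. Wu. Interpreting the curse of dimensionality from distance concentration and manifold effect. arXiv:2401.00422.

[3] L. Danzer, B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.* 79 (1962), 95–99.

[4] C. M. Petty. Equilateral sets in Minkowski spaces. *Proc. Amer. Math. Soc.* 29 (1971), 369–374.

[5] G. Lawlor, F. Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. *Pacific J. Math.* 166 (1994), 55–83.

[6] I. Talata. On extensive subsets of convex bodies. *Period. Math. Hungar.* 38 (1999), 231–246.

[7] B. Csikós. Edge-antipodal convex polytopes: a proof of Talata's conjecture. In *Discrete Geometry*, Dekker (2003), 201–205.

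[8] K. Bezdek, T. Bisztriczky, K. Böröczky. Edge-antipodal 3-polytopes. In *Combinatorial and Computational Geometry*, MSRI Publ. 52 (2005), 129–134.

[9] K. J. Swanepoel. Upper bounds for edge-antipodal and subequilateral polytopes. *Period. Math. Hungar.* 54 (2007), 99–106.

[10] K. J. Swanepoel. Combinatorial distance geometry in normed spaces. arXiv:1702.00066.

[11] G. M. Ziegler. *Lectures on Polytopes*. Springer (1995).

[12] V. D. Milman. Inégalité de Brunn–Minkowski inverse et applications à la théorie locale des espaces normés. *C. R. Acad. Sci. Paris Sér. I* 302 (1986), 25–28.

[13] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press (1989).

[14] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Tech. J.* 31 (1952), 504–522.

[15] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10 (1974), 227–236.

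[16] E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16 (1975), 852–853.

[17] M. Naszódi, F. Nazarov, D. Ryabogin. Fine approximation of convex bodies by polytopes. *Amer. J. Math.* 142 (2020), 809–820.

[18] H. Edelsbrunner, R. Seidel. Voronoi diagrams and arrangements. *Discrete Comput. Geom.* 1 (1986), 25–44.

[19] V. Kaibel, S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* 154 (2015), 407–425.

[20] P. Erdős, Z. Füredi. The greatest angle among $n$ points in the $d$-dimensional Euclidean space. *Ann. Discrete Math.* 17 (1983), 275–283.
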